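# Can One Inequality Explain the Convergence of Faster Zeroth-Order Frank-Wolfe Methods?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao & Huang (2020) gave convergence theorems for three variance-reduced projection-free methods on non-convex finite sums: a zeroth-order Frank-Wolfe method (FZFW), a zeroth-order conditional gradient sliding method (FZCGS), and its first-order version (FCGS). We derive all three theorems from one elementary inequality, which holds for every feasible update rule and contains a free comparison point. One choice of that point bounds the Frank-Wolfe gap, and another bounds the gradient mapping. The algorithms and their parameters are unchanged, and all three bounds have smaller constants. The proof also avoids a reversed inequality in the original analysis of the sliding methods.

## 1. Introduction

This paper concerns projection-free methods for the problem

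$$\min_{x\in\Omega}F(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

in which $\Omega\subset\mathbb R^d$ is compact and convex and the $f_i$ are smooth but possibly non-convex. Robust matrix completion over a trace-norm ball is a typical instance. There, minimizing a linear function over $\Omega$ is much cheaper than projecting, which favors the method of Frank & Wolfe (1956).

Lacoste-Julien (2016) bounded the Frank-Wolfe gap of this method for non-convex objectives, and Reddi et al. (2016a) treated stochastic versions. Shen et al. (2019) and Yurtsever et al. (2019) lowered the gradient cost with the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018). Qu et al. (2017) extended conditional gradient sliding (Lan & Zhou, 2016) to non-convex problems, using the gradient mapping as the criterion. Gao & Huang (2020) combined both kinds of update with a recursive finite-difference estimator. Table 1 lists their three bounds.

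In the proofs we know, the two kinds of update are analyzed separately. For Frank-Wolfe updates, a deterministic bound on the step length is inserted into the variance estimate (Yurtsever et al., 2019; Huang et al., 2020; Beznosikov et al., 2024). Sliding steps need not be short, so a second analysis follows, by one of two routes.

- **Virtual step.** A three-point lemma is applied twice, to the actual step and to an exact projected-gradient step. This brings in the value of $F$ at a point that is never visited, and both upper and lower quadratic bounds on $F$ (Reddi et al., 2016b; Li & Li, 2018; Gao & Huang, 2020).
- **Transfer.** A stationarity measure built from the computed quantities is bounded first. Perturbation lemmas then convert it into the true gradient mapping, accounting for the inexact subproblem (Qu et al., 2017, Theorem 1) and the inexact gradient (Wang et al., 2018). Jiang et al. (2026) use a conversion of this kind due to Xiao et al. (2022).

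Is a second analysis needed? We show that it is not. We carry out all summation and averaging before specifying the update rule. The result, Lemma 2, rests on one orthogonality argument and one use of the descent inequality. Each theorem is then a substitution.

The ingredients are known. Lemma 1 is a form of the recursive variance bound of Fang et al. (2018) and Ji et al. (2019); see Lodhi (2026) for a short first-order account. Charging the variance to the squared step lengths appears in Wang et al. (2018), and the random output index in Ghadimi & Lan (2013). Both comparison points appear in Reddi et al. (2016a;b). Closest in spirit, Richtárik & Tovmasyan (2026) use a comparison inequality to give a common proof for Frank-Wolfe and a ball-constrained method in the deterministic convex setting.

For FZFW alone, our argument is a condensed form of the usual one. The main saving is that the same argument also proves the two sliding theorems. Our contributions are the following.

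- We give one self-contained proof of all three theorems, with smaller constants.
- We need no function values at virtual points, perturbation lemmas for the prox-mapping, Lyapunov function, or epoch-by-epoch telescoping of $F$.
- We avoid an invalid step in the published proofs for FZCGS and FCGS (Remark 2).

*Table 1. Bounds after $K$ iterations, where $\Delta=F(x_0)-\min_\Omega F$.*

| Method | Criterion | Gao & Huang (2020) | This paper |
|---|---|---|---|
| FZFW | Frank-Wolfe gap | $D(\Delta+11L)/\sqrt K$ | $D(\Delta+6L)/\sqrt K$ |
| FZCGS | squared gradient mapping | $6L(3\Delta+3+7L)/K$ | $6L(\Delta+1+3L)/K$ |
| FCGS | squared gradient mapping | $18L(\Delta+1)/K$ | $6L(\Delta+1)/K$ |

## 2. Preliminaries

Norms are Euclidean, $e_1,\dots,e_d$ is the standard basis, and $\mu>0$ is the finite-difference radius. We fix $x_0\in\Omega$ and put $\Delta=F(x_0)-\min_\Omega F$.

**Assumption 1.** *Each $f_i$ is differentiable, and for some $L>0$,*

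$$\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\| \tag{2}$$

*for all $x,y\in\Omega$. For the zeroth-order methods, (2) also holds along the query segments, that is, for $x\in\Omega$ and $y=x+te_j$ with $|t|\le\mu$.*

**Assumption 2.** *$\Omega$ is compact and convex, with diameter $D>0$.*

Two conventions are implicit in Gao & Huang (2020). Their finite-difference estimate uses smoothness along the query segments, and their Frank-Wolfe iterates are assumed feasible, for which one takes a step size at most $1$. We state both explicitly. Section 5.2 shows that their bounds can fail if either is dropped.

**Convergence Criterion.** The Frank-Wolfe gap is

$$\mathcal G(x)=\max_{u\in\Omega}\langle\nabla F(x),x-u\rangle. \tag{3}$$

For $\gamma>0$, the prox point and the gradient mapping are

$$\psi_\gamma(x)=\arg\min_{y\in\Omega}\Big\{\langle\nabla F(x),y\rangle+\frac1{2\gamma}\|y-x\|^2\Big\},\qquad \mathcal G_\gamma(x)=\frac{x-\psi_\gamma(x)}{\gamma}. \tag{4}$$

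**Oracle Model.** FQO counts values of component functions, IFO counts component gradients, and LO counts linear minimizations over $\Omega$. In complexity statements, $L$, $D$ and $\Delta$ are constants and $0<\epsilon\le1$.

## 3. One Analysis for Constrained Non-Convex Problems

We first derive the common inequality from the gradient estimator, and then apply it to each method.

### 3.1. The Gradient Estimator

In the first-order case, put $g_i=\nabla f_i$ and $\delta=0$. In the zeroth-order case, put

$$g_i(x)=\sum_{j=1}^d\frac{f_i(x+\mu e_j)-f_i(x-\mu e_j)}{2\mu}\,e_j,\qquad \delta=L\mu\sqrt d. \tag{5}$$

By the mean value theorem, the $j$-th quotient equals $\partial_jf_i(x+te_j)$ for some $|t|\le\mu$, so it is within $L\mu$ of $\partial_jf_i(x)$. In both cases we therefore have the familiar bound

$$\|g_i(x)-\nabla f_i(x)\|\le\delta\qquad(x\in\Omega). \tag{6}$$

Write $g=\frac1n\sum_i g_i$. All three methods have the following form.

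---

**Algorithm 1** The common scheme

**Input:** $x_0\in\Omega$ and integers $q,K\ge1$.

For $k=0,\dots,K-1$:

1. If $q$ divides $k$, set $v_k=g(x_k)$. Otherwise, draw a fresh list $S_k$ of $q$ independent uniform indices from $\{1,\dots,n\}$ and set
$$v_k=v_{k-1}+\frac1q\sum_{i\in S_k}\big(g_i(x_k)-g_i(x_{k-1})\big).$$
2. Choose $x_{k+1}\in\Omega$ as a function of the draws made so far.

**Output:** $x_\alpha$, where $\alpha$ is uniform on $\{0,\dots,K-1\}$ and independent of the draws.

---

Gao & Huang take $q=\sqrt n$. Our lemmas and theorems hold for every $q$. Expectations are over both the draws and $\alpha$, so they are finite sums.

**Lemma 1.** *Under Assumptions 1 and 2, for any rule in step 2,*

$$\mathbb E\|v_\alpha-\nabla F(x_\alpha)\|^2\le4L^2\,\mathbb E\|x_{\alpha+1}-x_\alpha\|^2+18\delta^2. \tag{7}$$

The reason is that the sampling error is a sum of orthogonal terms, one for each index drawn since the last full evaluation. The proof is in Section 5.1.

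**Lemma 2 (comparison inequality).** *Under Assumptions 1 and 2, for any rule in step 2 and any point $y$ depending on the draws and on $\alpha$,*

$$\mathbb E\langle\nabla F(x_\alpha),x_\alpha-y\rangle\le\frac\Delta K+\frac{3\delta^2}{L}+\mathbb E\,R(y), \tag{8}$$

*where*

$$R(y)=\langle v_\alpha,x_{\alpha+1}-y\rangle+\frac{3L}2\Big(\|x_{\alpha+1}-x_\alpha\|^2+\|x_{\alpha+1}-y\|^2\Big).$$

*Proof.* Split $x_\alpha-y$ at $x_{\alpha+1}$. The descent inequality for the $L$-smooth function $F$ and Young's inequality give, respectively,

$$\begin{aligned}
\langle\nabla F(x_\alpha),x_\alpha-x_{\alpha+1}\rangle&\le F(x_\alpha)-F(x_{\alpha+1})+\frac L2\|x_{\alpha+1}-x_\alpha\|^2,\\
\langle\nabla F(x_\alpha),x_{\alpha+1}-y\rangle&\le\langle v_\alpha,x_{\alpha+1}-y\rangle+\frac{3L}2\|x_{\alpha+1}-y\|^2+\frac1{6L}\|v_\alpha-\nabla F(x_\alpha)\|^2.
\end{aligned}$$

Add these and take expectations. Since $\alpha$ is uniform,

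$$\mathbb E[F(x_\alpha)-F(x_{\alpha+1})]=\frac{F(x_0)-\mathbb EF(x_K)}{K}\le\frac\Delta K.$$

By Lemma 1, the gradient error contributes at most $\frac{2L}3\mathbb E\|x_{\alpha+1}-x_\alpha\|^2+3\delta^2/L$. As $\frac12+\frac23\le\frac32$, we obtain (8). □

### 3.2. The Zeroth-Order Frank-Wolfe Method

FZFW is Algorithm 1 with the estimator (5) and the update

$$u_k\in\arg\min_{u\in\Omega}\langle v_k,u\rangle,\qquad x_{k+1}=x_k+\gamma(u_k-x_k),\qquad 0<\gamma\le1. \tag{9}$$

Here and below, ties are broken by any fixed rule.

**Theorem 1.** *Under Assumptions 1 and 2, FZFW with $\gamma=\frac1{D\sqrt K}\le1$ and $\mu=\frac1{\sqrt{dK}}$ satisfies*

$$\mathbb E\,\mathcal G(x_\alpha)\le\frac{D(\Delta+6L)}{\sqrt K}.$$

*Proof.* Let $u^*$ attain the maximum in (3) at $x_\alpha$, and take $y=x_\alpha+\gamma(u^*-x_\alpha)$. The left side of (8) is $\gamma\,\mathbb E\,\mathcal G(x_\alpha)$.

Since $x_{\alpha+1}-y=\gamma(u_\alpha-u^*)$, the inner product in $R(y)$ is nonpositive by (9), and both distances in $R(y)$ are at most $\gamma D=1/\sqrt K$. Hence $R(y)\le3L/K$. With $\delta^2=L^2/K$, inequality (8) gives $\gamma\,\mathbb E\,\mathcal G(x_\alpha)\le(\Delta+6L)/K$. Divide by $\gamma$. □

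**Corollary 1.** *With $q=\lceil\sqrt n\rceil$, FZFW reaches $\mathbb E\,\mathcal G(x_\alpha)\le\epsilon$ with amortized FQO $O(n^{1/2}d/\epsilon^2)$ and LO $O(1/\epsilon^2)$.*

*Proof.* It suffices to take $K=O(1/\epsilon^2)$. Spreading each full evaluation over $q$ iterations, an iteration uses at most $n/q+2q\le3q$ evaluations of the $g_i$. Each costs $2d$ function values. There is one LO call per iteration. □

**Remark 1.** Here and below, the actual count exceeds the amortized one by at most $n$ evaluations of the $g_i$, because the last block of $q$ iterations may be incomplete.

### 3.3. The Zeroth-Order Conditional Gradient Sliding Method

FZCGS also uses (5). To update, it runs Frank-Wolfe with exact line search on $y\mapsto\langle v_k,y\rangle+\frac1{2\gamma}\|y-x_k\|^2$ over $\Omega$, starting from $x_k$. It takes as $x_{k+1}$ the first inner iterate for which

$$\Big\langle v_k+\frac1\gamma(x_{k+1}-x_k),\,x_{k+1}-y\Big\rangle\le\eta\qquad\text{for all }y\in\Omega. \tag{10}$$

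For $\eta>0$, this inner loop stops after $O(1+D^2/(\gamma\eta))$ LO calls (Lan & Zhou, 2016, Theorem 2.2(c)). We use that estimate to count LO calls. The convergence bounds use only (10).

**Theorem 2.** *Under Assumptions 1 and 2, FZCGS with $\gamma=\frac1{3L}$, $\eta=\frac1K$ and $\mu=\frac1{\sqrt{dK}}$ satisfies*

$$\mathbb E\|\mathcal G_\gamma(x_\alpha)\|^2\le\frac{6L(\Delta+1+3L)}{K}.$$

*Proof.* Take $y=\psi_\gamma(x_\alpha)$. The optimality condition for (4), tested at $x_\alpha\in\Omega$, is

$$\langle\nabla F(x_\alpha),x_\alpha-y\rangle\ge3L\|x_\alpha-y\|^2.$$

The identity $\|a\|^2+\|b\|^2=2\langle a,b\rangle+\|a-b\|^2$ and the stopping test (10) give

$$R(y)=\big\langle v_\alpha+3L(x_{\alpha+1}-x_\alpha),\,x_{\alpha+1}-y\big\rangle+\frac{3L}2\|x_\alpha-y\|^2\le\eta+\frac{3L}2\|x_\alpha-y\|^2.$$

So (8) yields $\frac{3L}2\mathbb E\|x_\alpha-y\|^2\le\Delta/K+\eta+3\delta^2/L$. Multiplying by $6L$, we get

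$$\mathbb E\|\mathcal G_\gamma(x_\alpha)\|^2\le6L\Big(\frac\Delta K+\eta\Big)+18\delta^2. \tag{11}$$

Substitute $\eta=1/K$ and $\delta^2=L^2/K$. □

**Corollary 2.** *With $q=\lceil\sqrt n\rceil$, FZCGS reaches $\mathbb E\|\mathcal G_\gamma(x_\alpha)\|^2\le\epsilon$ with amortized FQO $O(n^{1/2}d/\epsilon)$ and LO $O(1/\epsilon^2)$.*

*Proof.* Now $K=O(1/\epsilon)$ suffices. Function values are counted as in Corollary 1, and each iteration makes $O(1+LD^2K)$ LO calls. □

**Remark 2.** In Eqs. (42) and (50) of Gao & Huang (2020), the term $(\frac L2-\frac1{2\gamma})\mathbb E\|x_{k+1}-x_k\|^2$ is bounded above by $(\frac L2-\frac1{2\gamma})D^2$. At $\gamma=\frac1{3L}$ the coefficient is $-L$, so the diameter bound gives the opposite inequality. The derivation of (11) does not use $D$, and it confirms that their conclusions are correct.

**Remark 3.** The two corollaries use different criteria, and the second is a squared quantity. Their powers of $\epsilon$ are thus not directly comparable, as Beznosikov et al. (2024) also note.

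### 3.4. The First-Order Conditional Gradient Sliding Method

FCGS uses the update (10) with $g_i=\nabla f_i$. We take $\eta=1/K$, the value fixed in the proof of Theorem 3 of Gao & Huang (2020).

**Theorem 3.** *Under Assumptions 1 and 2, FCGS with $\gamma=\frac1{3L}$ and $\eta=\frac1K$ satisfies*

$$\mathbb E\|\mathcal G_\gamma(x_\alpha)\|^2\le\frac{6L(\Delta+1)}{K}.$$

*Proof.* The derivation of (11) applies unchanged, with $\delta=0$. □

**Corollary 3.** *With $q=\lceil\sqrt n\rceil$, FCGS reaches $\mathbb E\|\mathcal G_\gamma(x_\alpha)\|^2\le\epsilon$ with amortized IFO $O(n^{1/2}/\epsilon)$ and LO $O(1/\epsilon^2)$.*

*Proof.* Count as in Corollary 2, with one IFO call for each evaluation of a $g_i$. □

## 4. Conclusion

The guarantees for FZFW, FZCGS and FCGS are instances of inequality (8), which depends on the estimator and on smoothness but not on the update rule. A method enters only through a pointwise bound on $R(y)$, supplied by its linear oracle or its stopping test. In each case, $y$ is the point the method would reach with the true gradient and an exactly solved subproblem.

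## References

Beznosikov, A., Dobre, D., and Gidel, G. Sarah Frank-Wolfe: Methods for constrained optimization with best rates and practical features. In *ICML*, 2024.

Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

Frank, M. and Wolfe, P. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

Gao, H. and Huang, H. Can stochastic zeroth-order Frank-Wolfe method converge faster for non-convex problems? In *ICML*, PMLR 119:3377–3386, 2020.

Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

Huang, F., Tao, L., and Chen, S. Accelerated stochastic gradient-free and projection-free methods. In *ICML*, 2020.

Ji, K., Wang, Z., Zhou, Y., and Liang, Y. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. arXiv:1910.12166, 2019.

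Jiang, W., Yang, S., Yang, W., Wang, Y., Wan, Y., Li, Z., and Zhang, L. Projection-free multi-level algorithms for stochastic constrained compositional optimization. arXiv:2609.15679, 2026.

Lacoste-Julien, S. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

Lan, G. and Zhou, Y. Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*, 26(2):1379–1409, 2016.

Li, Z. and Li, J. A simple proximal stochastic gradient method for nonsmooth nonconvex optimization. arXiv:1802.04477, 2018.

Lodhi, A. Variance reduction note 2: The convergence of SPIDER. arXiv:2610.25304, 2026.

Nguyen, L. M., Liu, J., Scheinberg, K., and Takáč, M. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017.

Qu, C., Li, Y., and Xu, H. Non-convex conditional gradient sliding. arXiv:1708.04783, 2017.

Reddi, S. J., Sra, S., Póczos, B., and Smola, A. Stochastic Frank-Wolfe methods for nonconvex optimization. arXiv:1607.08254, 2016a.

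Reddi, S. J., Sra, S., Póczos, B., and Smola, A. Fast stochastic methods for nonsmooth nonconvex optimization. arXiv:1605.06900, 2016b.

Richtárik, P. and Tovmasyan, Z. Frank-Wolfe is approximate broximal gradient descent. arXiv:2611.02942, 2026.

Shen, Z., Fang, C., Zhao, P., Huang, J., and Qian, H. Complexities in projection-free stochastic non-convex minimization. In *AISTATS*, 2019.

Wang, Z., Ji, K., Zhou, Y., Liang, Y., and Tarokh, V. SpiderBoost and momentum: Faster stochastic variance reduction algorithms. arXiv:1810.10690, 2018.

Xiao, T., Balasubramanian, K., and Ghadimi, S. A projection-free algorithm for constrained stochastic multi-level composition optimization. In *NeurIPS*, 2022.

Yurtsever, A., Sra, S., and Cevher, V. Conditional gradient methods via stochastic path-integrated differential estimator. In *ICML*, 2019.

## 5. Supplemental Materials

### 5.1. Proof of Lemma 1

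*Proof.* For $1\le t\le K$, put $c_t=L\|x_t-x_{t-1}\|+2\delta$. By (2) and (6), $\|g_i(x_t)-g_i(x_{t-1})\|\le c_t$ for every $i$. Unrolling the estimator back to the last full evaluation gives

$$v_k-g(x_k)=\frac1q\sum_{t=q\lfloor k/q\rfloor+1}^{k}\ \sum_{i\in S_t}\Big[\big(g_i(x_t)-g_i(x_{t-1})\big)-\big(g(x_t)-g(x_{t-1})\big)\Big].$$

Reveal the sampled indices one at a time. Given the earlier draws, $x_t$, $x_{t-1}$ and all earlier brackets are fixed, and the current bracket is a random vector of norm at most $c_t$ minus its mean. So the brackets are orthogonal in expectation, and each has second moment at most $\mathbb Ec_t^2$. There are $q$ brackets for each $t$, whence

$$\mathbb E\|v_k-g(x_k)\|^2\le\frac1q\sum_{t=q\lfloor k/q\rfloor+1}^{k}\mathbb Ec_t^2.$$

Each $t$ occurs for at most $q$ values of $k$. Averaging over $k$ therefore gives

$$\mathbb E\|v_\alpha-g(x_\alpha)\|^2\le\frac1K\sum_{t=1}^K\mathbb Ec_t^2=\mathbb Ec_{\alpha+1}^2\le2L^2\,\mathbb E\|x_{\alpha+1}-x_\alpha\|^2+8\delta^2.$$

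Finally, (6) implies $\|v_\alpha-\nabla F(x_\alpha)\|^2\le2\|v_\alpha-g(x_\alpha)\|^2+2\delta^2$, and (7) follows. □

### 5.2. Why the Two Conventions Are Needed

These examples play no part in the proofs. They show that the conventions of Section 2 are already needed for the original statements. In both, $n=d=q=L=1$.

**Smoothness along the query segments.** Let $\Omega=[0,1]$, $x_0=0$ and $F(x)=-x-\frac3\mu\min\{x,0\}^2$. Then (2) holds on $\Omega$ and $\Delta=1$, but $g(0)=\frac12$ while $F'(0)=-1$. Both zeroth-order methods stay at $0$, where $\mathcal G(0)=|\mathcal G_{1/3}(0)|^2=1$. The original bounds $12/\sqrt K$ and $78/K$ both fail for $K>144$.

**Step size at most one.** Let $\Omega=[0,D]$, $x_0=D$, $F(x)=x$ and $K=3$. Run (9) with $\gamma=1/(D\sqrt3)$, allowing $\gamma>1$. Formula (3) gives $\mathcal G(x_k)=x_k=(1-\gamma)^kD$, so

$$\mathbb E\,\mathcal G(x_\alpha)=\frac{D(\gamma^2-3\gamma+3)}3.$$

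As $D\to0$ this tends to infinity, while the original bound $D(D+11)/\sqrt3$ tends to zero.
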